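# A Cube-Root Law for the Advantage of Forests over Single Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much better the best forest with exogenous randomness can be than the best single tree. For independent, balanced binary features and bounded regression functions, we determine the largest possible gap when the forest has a polynomial rate. Leaves are normalized by their expected counts, so that the forest variance is governed by the cross-partition covariance of Mei, Fan and Lv at every depth. There is a regression function that forests estimate at rate $n^{-1+\epsilon}$, while every single tree, however it is chosen, has error at least $\exp\{-C(\log n)^{1/3}\}$. Conversely, whenever forests attain a polynomial rate, single trees attain $\exp\{-c(\log n)^{1/3}\}$. The converse rests on a distillation theorem that does not involve the dimension, the number of trees or their depth. We also show that random tie-breaking in population CART already saves a superpolynomial factor in sample size.

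## 1 Introduction

Mei, Fan and Lv (2024), henceforth MFL, study forests whose trees are randomized independently of the training sample. In their risk expansion, the variance of a tree is governed by its number of leaves. The variance of a forest is governed by a smaller quantity, the expected cross-partition covariance. They conclude that a forest may be consistent under weaker conditions than its own trees.

Those trees are weak competitors, since they were randomized for the benefit of the ensemble. A stronger competitor is a single tree designed for the problem. This leads to our question: *if some forest has small bias and small cross-partition covariance, how good must the best single tree be?*

We work with the binary features of MFL and allow an arbitrary bounded regression function. Our findings are as follows.

i) If empty leaves predict zero and the trees are averaged, a polynomial forest rate implies a polynomial tree rate (Proposition 2). A larger gain requires leaves with fewer than one observation on average. We therefore normalize leaves by their expected counts (Proposition 1).

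ii) With this normalization, population CART with random tie-breaking can be consistent with $n$ observations when every single tree needs $n^{\Omega(\log\log n)}$ (Theorem 1).

iii) Forests can attain the rate $n^{-1+\epsilon}$ when no single tree improves on $\exp\{-C(\log n)^{1/3}\}$ (Theorem 2).

iv) The exponent $1/3$ is exact (Theorems 3 and 4). For consistency alone, the saving in sample size is also at most quasi-polynomial (Theorem 5).

As with population CART, partitioning rules may depend on the regression function. The results compare what the two classes of estimators can achieve, and do not address learning the rule from data.

### 1.1 Related literature

The relevant work falls into two groups. The first concerns the risk of forests. Arlot and Genuer (2014) and Mourtada et al. (2020) show that certain purely random forests have better polynomial rates than their own trees. Arnould et al. (2023) identify empty leaves as an obstacle for deep forests and overcome it with the kernel aggregation studied by Scornet (2016). Mei et al. (2026) optimize forest risk over split policies and show that CART need not be optimal. Vu and Watson (2026) obtain forest rates under the assumption that small trees resolve the leading eigenspaces of the forest kernel. We know of no earlier superpolynomial separation of regression rates from all single trees, nor of a general limit on that separation.

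The second group concerns conversion into one tree. Vidal and Schiffer (2020) compute exact conversions of ensembles. Ehrenfeucht and Haussler (1989) and Jukna et al. (1999) give quasi-polynomial upper and lower bounds for converting covers by subcubes. Blanc et al. (2019) derandomize trees with bounds in terms of their depth. Here the depth is unrestricted, and only the overlap of two independent trees is controlled.

We use the inequality of O'Donnell et al. (2005) and an argument of Schramm and Steif (2010). Our potential function, built from derivatives of all orders, was suggested by the maximal-monomial argument of Midrijānis (2004). Theorem 1 uses the tribes function of Ben-Or and Linial (1985). Theorem 2 exploits a gap between certificates and fractional certificates, a phenomenon studied by Gilmer et al. (2016).

## 2 Tree ensembles with exogenous randomness

Let $X=(X_j)$ consist of finitely or countably many independent Bernoulli$(1/2)$ features. We observe $n$ independent copies $(X^{(i)},Y_i)$ of $(X,Y)$, where
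$$Y=\mu(X)+\varepsilon,\qquad |\mu|\le1 .$$
The noise is independent of $X$, with mean zero and fixed variance $\sigma^2\in(0,\infty)$. Norms and inner products are those of $L^2(\mathbb P_X)$, and $\mathrm{MSE}(\hat\mu)=\mathbb E\|\hat\mu-\mu\|^2$. The letters $c,C$ denote positive universal constants.

### 2.1 Single-tree estimators

A *cell* $\mathbf t$ fixes finitely many features, and the others are *free*. We write $\mathbb E_{\mathbf t}$ and $\mathbb P_{\mathbf t}$ for conditioning on $X\in\mathbf t$. Trees are finite, and each internal node splits on a free feature. A tree $T$ has $|T|$ leaves, and $S_T(x)$ is the set of features split along the path of $x$. The operator $\Pi_T$ is conditional expectation given the leaf. The estimator $\hat\mu_T$ averages the responses in each leaf, with $0/0=0$.

Our lower bounds cover a much larger class.

**Definition 1.** An estimator is a *single-tree estimator* if, for every training sample, there is a tree such that the estimate is constant on each leaf and on each node containing no observation.

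The tree and its values may depend arbitrarily on the sample and on $\mu$. Sample CART, pruned trees and globally optimal trees are included.

### 2.2 Ensemble estimators and shared splits

A *forest* is a probability law $\nu$ on trees that does not depend on the sample. Let $T,T'$ be independent draws from $\nu$, and put $S=S_T$ and $S'=S_{T'}$. The operator $K=\mathbb E\Pi_T$ has kernel
$$K(x,x')=\mathbb E\big[2^{|S(x)|}\mathbf 1\{x,x'\text{ share a leaf of }T\}\big].$$
The squared bias and the expected cross-partition covariance of MFL are
$$b(\nu)=\|\mu-K\mu\|^2,\qquad F(\nu)=\mathbb E\sum_{\mathbf t\in T,\ \mathbf t'\in T'}\frac{\mathbb P(\mathbf t\cap\mathbf t')^2}{\mathbb P(\mathbf t)\mathbb P(\mathbf t')},$$
where the sum is over leaves. The two leaves containing $x$ intersect in a cell of probability $2^{-|S(x)\cup S'(x)|}$. Hence, as in Remark 3 of MFL,
$$F(\nu)=\mathbb E\,2^{|S(X)\cap S'(X)|}=\iint K^2 .\tag{1}$$

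Replacing each leaf count by its expectation gives the *kernel ensemble* $\hat\mu_\nu$. We also consider its self-normalized version:
$$\hat\mu_\nu(x)=\frac1n\sum_iK(x,X^{(i)})Y_i,\qquad \tilde\mu_\nu(x)=\frac{\sum_iK(x,X^{(i)})Y_i}{\sum_iK(x,X^{(i)})}.$$
When all leaves have the same depth, $\tilde\mu_\nu$ is the kernel forest of Scornet (2016).

**Proposition 1.** *For every forest and every tree $T$,*
$$b+\sigma^2F/n\le \mathrm{MSE}(\hat\mu_\nu)\le b+(1+\sigma^2)F/n,$$
$$\mathrm{MSE}(\tilde\mu_\nu)\le 2b+16(4+\sigma^2)F/n,$$
$$\mathrm{MSE}(\hat\mu_T)\le\|\mu-\Pi_T\mu\|^2+(3+2\sigma^2)|T|/n .$$

Thus the criterion $b\to0$, $F/n\to0$ from Theorem 4 of MFL is necessary and sufficient for consistency of $\hat\mu_\nu$, with no condition on leaf sizes. The next result explains why the normalization matters.

**Proposition 2.** *Suppose that the average of the estimators $\hat\mu_T$, over any number of independent draws from $\nu$, has MSE at most $\epsilon$. Then some tree $T$ with at most $4n$ leaves satisfies $\|\mu-\Pi_T\mu\|^2\le2\sqrt\epsilon$.*

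All proofs are in the Supplementary Material.

## 3 Advantages of ensembles over all single trees

### 3.1 Population CART with random tie-breaking

Divide the features into $m=2^w$ blocks of size $w$. Let $\mu=1$ if some block consists of ones, and $\mu=0$ otherwise. Grow population CART with all features available, break ties uniformly, and stop when $\mu$ is constant on the node. In the terminology of MFL, this forest has only Type II randomness.

**Theorem 1.** *This forest has $b=0$ and $F\le(m+1)e^{36m/w}$. Hence $\hat\mu_\nu$ and $\tilde\mu_\nu$ are consistent as $w\to\infty$ with $n=\lceil e^{37m/w}\rceil$. Every single-tree estimator based on $N$ observations, with $\log N=o(\log n\,\log\log n)$, satisfies*
$$\|\hat\mu-\mu\|^2\ge \mathrm{Var}(\mu(X))-o(1)=e^{-1}(1-e^{-1})-o(1).$$

**Remark 1.** A tree has to find a zero in each block that it dismisses. A typical block has about $w/2$ zeros, so two trees seldom use the same one.

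### 3.2 A model with the largest possible gap

Write $\mathrm{AND}_k(\phi)$ and $\mathrm{OR}_k(\phi)$ for the conjunction and disjunction of $k$ copies of a formula $\phi$. Every occurrence of a subformula uses its own features. Fix a large integer $h$, and let an *atom* $\mathsf y$ be a conjunction of $h^2$ features. For $r,R\in\{1,2,4,\dots\}$ define
$$\mathsf L_r=\mathsf y\vee\mathrm{OR}_{r^3}(\mathrm{AND}_{r^5}(\mathsf y)),\qquad \mathsf C_r=\mathrm{AND}_{r^8}(\mathsf L_r),$$
$$\mathsf A_R=\bigvee_{r\le R}\mathrm{OR}_{r^5}(\mathsf C_r),\qquad \mathsf G_R=\mathrm{AND}_{R^8}(\mathsf A_R).$$
A copy of $\mathsf G_R$ is a *gadget* of *weight* $w=R^8$. Its $w$ copies of $\mathsf A_R$ are its *branches*.

Evaluate a gadget from left to right, with $r$ increasing, and leave each gate as soon as its value is known. Abort after $4000w$ atoms. The gadget *accepts* if the evaluation finishes with value one. Take $w^2$ gadgets of each possible weight $w$, and let $\mu$ indicate that some gadget accepts.

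**Theorem 2.** *For every $\epsilon>0$ there are $h$ and $C_\epsilon$ such that, for all $n\ge2$:*

*(a) some forest satisfies $b+F/n\le C_\epsilon n^{-1+\epsilon}$;*

*(b) every single-tree estimator satisfies $\|\hat\mu-\mu\|^2\ge\exp\{-C_\epsilon(\log n)^{1/3}\}$ on every training sample.*

**Remark 2.** Ruling out a gadget of weight $w$ takes $w$ splits, so ruling out all of them takes $w^3$. A random tree can rule out a gadget through one random branch, and two trees choose the same branch with probability $1/w$. The inner formulas keep the cost of such a collision bounded. These gadgets therefore contribute only $O(w)$ to $\log F$.

**Remark 3.** The forest in (a) uses $(\log n)^{O(1)}$ features. Replacing $\nu$ by the empirical law of $B$ draws adds at most $1/B$ to $b$ and $\mathbb E|T|/B$ to $F$, in expectation. Thus $\exp\{(\log n)^{O(1)}\}$ trees suffice. The saving is in observations, not in computation.

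## 4 General results on tree ensembles

We now take an arbitrary forest and an arbitrary $\mu$. For a feature $j$ that is free in $\mathbf t$, let
$$\delta_j(\mathbf t)=\mathbb P_{\mathbf t}(j\in S(X)).$$

**Definition 2 (Consensus tree).** Fix $s\ge1$. A free feature is *popular* at $\mathbf t$ if $\delta_j(\mathbf t)>1/(1024s)$. The cell is *crowded* if $\sum_{j\text{ free}}\delta_j(\mathbf t)^2>s$. Starting from the root, stop at a cell if it is crowded, has no popular feature, or has depth $\lceil2^{20}s^3\rceil$. Otherwise split on a popular feature, drawn with probability proportional to $\delta_j(\mathbf t)$. Call the resulting tree $T^*$.

**Theorem 3.** *Suppose that $\|\mu-K\mu\|\le\eta$, where $0<\eta\le1/2$, and that $s\ge\log_2(F/\eta)$. Then*
$$\mathbb E\|\mu-\Pi_{T^*}\mu\|^2\le Cs^2\eta^{1/4}.$$

The law of $T^*$ depends only on $\nu$ and $s$. One construction therefore serves every function that the forest approximates well. To state the consequence for rates, put
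$$R_n^{\rm forest}(\mu)=\inf_\nu\mathrm{MSE}(\hat\mu_\nu),\qquad R_n^{\rm tree}(\mu)=\inf_T\mathrm{MSE}(\hat\mu_T).$$

**Theorem 4 (Cube-root law).** *Let $0<\alpha<1$. If $R_n^{\rm forest}(\mu)=O(n^{-\alpha})$, then for all large $n$,*
$$R_n^{\rm tree}(\mu)\le\exp\{-c\alpha(\log n)^{1/3}\}.$$
*For every such $\alpha$, some $\mu$ with $R_n^{\rm forest}(\mu)=O(n^{-\alpha})$ has $-\log R_n^{\rm tree}(\mu)\asymp(\log n)^{1/3}$.*

Equivalently, a tree can match a polynomial forest rate with $n^{O(\log^2n)}$ observations, and sometimes needs $n^{\Omega(\log^2n)}$. The hypothesis concerns $\hat\mu_\nu$. We do not claim this implication for the self-normalized estimator.

Theorem 3 is uninformative when the bias tends to zero very slowly. A deeper tree covers that case.

**Theorem 5.** *Let $k\ge\max(1,\log_2F)$ and $0<\epsilon<1$. There is a tree $T$ of depth at most $\lceil k^5\epsilon^{-7}\rceil$ such that, for every $|\mu|\le1$,*
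$$\|\mu-\Pi_T\mu\|\le\|\mu-K\mu\|+\sqrt{3\epsilon}.$$
*Consequently, if kernel ensembles are consistent for a sequence $\mu_n$ with $n$ observations, then single trees are consistent with $\lceil\exp\{(\log n)^6\}\rceil$ observations.*

Theorems 1 and 5 show that the largest saving for consistency is superpolynomial and at most quasi-polynomial. We do not determine its exact order.

---

# Supplementary Material

Section A proves the propositions and theorems. Lemmas are stated where they are needed and proved in Section B.

## A Proofs of Propositions 1–2 and Theorems 1–5

### A.1 Technical preparation

**Truncating a single tree.** Let $\mu$ take values in $\{0,1\}$, and put $p_{\mathbf t}=\mathbb E_{\mathbf t}\mu$. Fix a sample of size $n$, and truncate the tree of a single-tree estimator at depth $l$. The estimate is constant on each resulting leaf, except possibly on those at depth $l$ that contain observations. Let $\mathcal E$ be the set of these exceptions. Then
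$$\|\hat\mu-\mu\|^2\ge\sum_{\mathbf t\notin\mathcal E}\mathbb P(\mathbf t)\,p_{\mathbf t}(1-p_{\mathbf t}),\qquad \sum_{\mathbf t\in\mathcal E}\mathbb P(\mathbf t)\le n2^{-l}.\tag{A.1}$$

**Derivatives.** For a finite set $W$ of features, let $\chi_W(x)=\prod_{j\in W}(2x_j-1)$, and let $\mathbb E_W$ average over the features in $W$. Define $D_Wf=\mathbb E_W[\chi_Wf]$.

Once the features outside $W$ are fixed, the leaves of $T$ cut $\{0,1\}^W$ into subcubes. On each subcube $S$ is constant, and exactly the features in $W\setminus S$ vary. Therefore
$$D_Wf=\mathbb E_W\big[\chi_{W\cap S}\,D_{W\setminus S}f\big].\tag{A.2}$$
Put $g=K\mu$ and $\delta_W(x)=\mathbb P(W\subset S(x))$. For $z\ge0$,
$$\sum_Wz^{|W|}\delta_W(x)^2=\mathbb E(1+z)^{|S(x)\cap S'(x)|}.\tag{A.3}$$
For $f=\Pi_T\mu$, the integrand in (A.2) vanishes unless $W\subset S$. Averaging over $T$ and using Jensen's inequality gives
$$|D_Wg|\le\mathbb E_W\delta_W\le1,\qquad\sum_W\|D_Wg\|^2\le F.\tag{A.4}$$

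### A.2 Proofs of Propositions 1 and 2

Let $F(x)=\int K(x,\cdot)^2$. The estimate $\hat\mu_\nu(x)$ has mean $g(x)$ and variance between $\sigma^2F(x)/n$ and $(1+\sigma^2)F(x)/n$. Integration gives the first claim of Proposition 1.

For the second, let $V=n^{-1}\sum_iK(x,X^{(i)})$. Chebyshev's inequality gives $\mathbb P(V<1/2)\le4F(x)/n$. Given the covariates, the mean square of $\tilde\mu_\nu(x)-g(x)$ is at most $4+\sigma^2$. On $\{V\ge1/2\}$, this difference equals $V^{-1}$ times
$$n^{-1}\sum_iK(x,X^{(i)})\{Y_i-g(x)\},$$
which is centered with variance at most $(4+\sigma^2)F(x)/n$. Thus $\mathbb E\|\tilde\mu_\nu-g\|^2\le8(4+\sigma^2)F/n$.

For the third, a leaf of probability $p$ has a binomial count $N$ with $\mathbb E[\mathbf 1\{N>0\}/N]\le2/(np)$ and $\mathbb P(N=0)\le1/(np)$. Its estimation error contributes at most $\{2(1+\sigma^2)+1\}/n$.

For Proposition 2, let $e_T(x)=(1-2^{-|S(x)|})^n$. The averaged estimator has mean $\bar\mu=\mathbb E[(1-e_T)\Pi_T\mu]$. Hence
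$$\sqrt\epsilon\ge\langle\mu,\mu-\bar\mu\rangle=\mathbb E\Big[\|\mu-\Pi_T\mu\|^2+\int e_T(\Pi_T\mu)^2\Big].$$
Choose $T$ for which the bracket is at most $\sqrt\epsilon$. On leaves of depth at least $l=\lceil\log_22n\rceil$, we have $e_T\ge1/2$. Replacing $\Pi_T\mu$ by zero on these leaves gives squared error at most $2\sqrt\epsilon$. The resulting function is constant on the leaves of $T$ truncated at depth $l$, and $2^l\le4n$. ∎

### A.3 Proof of Theorem 1

At a cell $\mathbf t$, consider a block with $u\ge1$ free features and no feature fixed at zero. Each of its free features has impurity decrement
$$(\mathbb E_{\mathbf t}D_j\mu)^2=\{\mathbb P_{\mathbf t}(\mu=0)/(2^u-1)\}^2 .$$
Features in blocks containing a fixed zero have decrement zero. Thus CART visits the blocks in uniformly random order, and reads each in uniformly random order through its first zero. It stops at the first block of ones, or when all blocks are dismissed. In particular, $b=0$.

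Draw all the orders in advance. For a block containing a zero, let $R,R'$ be the two trees' prefixes through the first zero, and put $\xi=2^{|R\cap R'|}$. For a block of ones, put $\xi=1$. Each tree reads at most one block of ones, so
$$2^{|S\cap S'|}\le\Big(1+2^w\sum_{i=1}^m\mathbf 1\{\text{block }i\text{ is all ones}\}\Big)\prod_{i=1}^m\xi_i .$$
Independence across blocks gives $F\le(m+1)(\mathbb E\xi)^m$.

Suppose that a block has $z\ge1$ zeros. A given set of $k-z$ ones lies in $R$ with probability $\binom kz^{-1}$. Requiring a specified zero as well divides this probability by $z$. Summing the squared inclusion probabilities as in (A.3), we obtain
$$\mathbb E\xi=2^{-w}+\sum_{k=1}^w2^{-w}\binom wk\sum_{z=1}^k\Big(1+\frac1z\Big)\binom kz^{-1}.$$
Since $\sum_{z=1}^{k-1}\binom kz^{-1}\le4/k$, the inner sum is at most $1+9/k\le1+18/(k+1)$. Hence $\mathbb E\xi\le1+36/w$. This proves the bound on $F$, and Proposition 1 gives consistency.

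Now take any tree of depth at most $l$. Let $E$ be the event that the path of $X$ touches a block of ones. A newly touched block is independent of the preceding path, so $\mathbb P(E)\le l/m$. On a leaf touching $l'\le l$ blocks,
$$1-p_{\mathbf t}=(1-1/m)^{m-l'}\{1-\mathbb P_{\mathbf t}(E)\}.$$
Thus $\mathbb E|p_{\mathbf t}-\mathbb E\mu|\le2l/m$. By (A.1),
$$\|\hat\mu-\mu\|^2\ge\mathrm{Var}(\mu)-2l/m-N2^{-l}.$$
Take $l=\lceil\log_2(Nm)\rceil$, and note that $m\asymp\log n\,\log\log n$. ∎

### A.4 Proof of Theorem 2

A *screen* for a formula is a random set $V$ of its features, independent of $X$. It *succeeds* if the values $X_V$ force the formula to be zero, and otherwise it *fails*. It has parameters $(\pi,q)$ if $\mathbb E2^{|V\cap V'|}\le e^\pi$ for independent copies, and $\mathbb P(\text{failure}\mid V)\le q$ always.

**Lemma 1.** *For $h\ge7$, every branch has a screen with parameters $(40,2^{2-h})$.*

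**Lemma 2.** *In a gadget of weight $w$, any assignment to fewer than $w$ atoms extends to an accepting assignment.*

Put $\kappa=e^{40}$ and $q=2^{2-h}$. Take $h$ large enough that $q\kappa\le1/2$ and $\sum_{w\ge1}w^2q^{w/2}\le1/2$.

**The forest.** Fix an integer $M\ge1$. For each gadget $i$ of weight $w_i\le M$, independently draw a uniform order of its branches and a screen for each branch. Read the screens in this order until one succeeds. If all fail, the gadget raises an *alarm*. Alarms are independent and have probabilities at most $q^{w_i}$. A gadget without an alarm does not accept.

If the alarmed gadgets have total weight at most $M$, evaluate each of them as in Section 3.2. Otherwise stop. Known features are not split again. This defines a random finite tree.

**Bias.** Label a leaf one if an evaluated gadget accepts, and zero otherwise. The label can differ from $\mu$ only if the alarmed weight exceeds $M$ or a gadget heavier than $M$ accepts. By Jensen's and Markov's inequalities,
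$$b\le\mathbb E\|\mu-\Pi_T\mu\|^2\le q^{M/2}\prod_i(1+q^{w_i/2})+\sum_{w>M}w^2q^w\le3q^{M/2}.\tag{A.5}$$

**Covariance.** Let $S_i,S_i'$ be the features read by two independent trees while screening gadget $i$. Let $O_k$ count the features common to their first $k$ screens. Given the orders and screens, the chance that either tree reaches its $k$th screen is at most $2q^{k-1}$.

The two lists of $k$ branches intersect with probability at most $k^2/w_i$, and otherwise $O_k=0$. Given the orders, $\mathbb E2^{O_k}\le\kappa^k$. Consequently,
$$\mathbb E2^{|S_i\cap S_i'|}\le1+\sum_{k\ge1}2q^{k-1}\kappa^kk^2/w_i\le1+24\kappa/w_i .\tag{A.6}$$

Let $V_i$ be the union of all the screens drawn for gadget $i$, and let $T_i$ be its deterministic evaluation tree. Reading an atom has $h^2+1$ outcomes, so $|T_i|\le(h^2+1)^{4000w_i}$. Even when the gadget is evaluated, its shared splits lie in $S_{T_i}(X)\cup(V_i\cap V_i')$. By independence,
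$$\mathbb E2^{|S_{T_i}(X)|+|V_i\cap V_i'|}\le|T_i|\,\kappa^{w_i}.\tag{A.7}$$

The gadgets evaluated by at least one of the two trees have total weight at most $2M$. Summing over all sets $J$ of gadgets used by the forest with total weight at most $2M$,
$$2^{|S\cap S'|}\le\sum_J\ \prod_{i\in J}2^{|S_{T_i}(X)|+|V_i\cap V_i'|}\prod_{i\notin J}2^{|S_i\cap S_i'|}.$$
There are at most $4^M\prod_i(1+2^{-w_i})\le C4^M$ such sets. The factors in each product are independent, and $\sum_{i:w_i\le M}1/w_i\le2M$. Thus (A.6) and (A.7) give
$$F\le C4^M\{(h^2+1)^{4000}\kappa\}^{2M}e^{48\kappa M}\le h^{CM}.$$
Choose $M=\lceil2\log_2n/(h-2)\rceil$. Then $b\le3/n$ and $F\le h^Cn^{2C\log_2h/(h-2)}$. Taking $h$ large proves (a).

**Lower bound.** Let $w$ be the smallest weight with $2^{w^3}\ge8n$, so that $w\le256(\log_28n)^{1/3}$. Consider a cell fixing fewer than $w^3$ features. One of the $w^2$ gadgets of weight $w$ has fewer than $w$ fixed features.

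Condition further on the atoms containing these features. Lemma 2 supplies an accepting evaluation, which reads at most $4000w$ other atoms. These atoms are independent, and each takes the required value with probability at least $2^{-h^2}$. Hence $p_{\mathbf t}\ge2^{-4000h^2w}$.

Also $\mathbb P(\mu=1)\le\sum_ww^2q^w\le1/2$. Apply (A.1) with $l=w^3-1$ to obtain
$$\|\hat\mu-\mu\|^2\ge2^{-4000h^2w}\{\mathbb P(\mu=0)-n2^{-l}\}\ge\tfrac14\,2^{-4000h^2w}.$$
This proves (b). ∎

### A.5 Proof of Theorem 3

Set
$$L=\log_2(1/\eta)\in[1,s],\qquad\lambda=\frac{L}{256s},\qquad\theta=\eta^{3/8}.$$
For nonempty finite $W$, decompose $|D_Wg|=G_W+\theta m_W$, where
$$G_W=(|D_Wg|-\theta)_+,\qquad m_W=\min(|D_Wg|/\theta,1).$$
Define also
$$v_W(x)=\mathbb E\big[|D_{W\setminus S(x)}g(x)|\,\mathbf 1\{W\not\subset S(x)\}\big],\qquad H=\sum_{W\ne\emptyset}(4\lambda)^{|W|}\{m_W^2+(v_W/\theta)^2\}.$$

**Lemma 3.** $\mathbb EH\le5\eta^{-1/8}$.

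Our potential is
$$\Phi(\mathbf t)=\sum_W\lambda^{|W|}\,\mathbb E_{\mathbf t}G_W,$$
summed over nonempty finite sets of features that are free in $\mathbf t$. Let $\Phi_j(\mathbf t)$ be the part of the sum with $j\in W$. Since $G_W\le m_W^2$, we have $\Phi(\mathbf t)\le\mathbb E_{\mathbf t}H<\infty$. After a split on $j$, the average potential of the two children is exactly $\Phi(\mathbf t)-\Phi_j(\mathbf t)$.

**Lemma 4.** *If $\mathbf t$ is not crowded, then*
$$\Phi(\mathbf t)\le\frac4\lambda\sum_{j\text{ popular}}\delta_j(\mathbf t)\Phi_j(\mathbf t)+520\,s\theta\,\mathbb E_{\mathbf t}H .$$

At an uncrowded cell, $\sum_{j\text{ popular}}\delta_j(\mathbf t)\le1024s^2$. The consensus split therefore lowers the potential, in expectation, by at least
$$\rho\{\Phi(\mathbf t)-520s\theta\,\mathbb E_{\mathbf t}H\},\qquad\rho=\frac{\lambda}{4096s^2}=\frac{L}{2^{20}s^3}.$$
If no feature is popular, this expression is nonpositive by Lemma 4, so the bound also holds without a split.

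Let $\mathbf t_i$ be the cell containing $X$ after $i$ rounds of growth, with leaves left unchanged. Put
$$u_i=\mathbb E[\Phi(\mathbf t_i)\mathbf 1\{\mathbf t_i\text{ is not crowded}\}].$$
Crowded cells are never split. Hence, for $i<l=\lceil2^{20}s^3\rceil$,
$$u_{i+1}\le(1-\rho)u_i+520\rho s\theta\,\mathbb EH .$$
Since $u_0\le\mathbb EH$ and $(1-\rho)^l\le e^{-L}\le\theta$, Lemma 3 gives $u_l\le Cs\eta^{1/4}$.

On a crowded cell, Jensen's inequality gives $\mathbb E_{\mathbf t}|S\cap S'|>s$, and therefore $\mathbb E_{\mathbf t}2^{|S\cap S'|}>2^s$. By (1), crowded leaves have total probability at most $F2^{-s}\le\eta$. On the other leaves, the Poincaré inequality gives
$$\mathrm{Var}_{\mathbf t}(g)\le\sum_{j\text{ free}}\mathbb E_{\mathbf t}(D_jg)^2\le\frac2\lambda\{\Phi(\mathbf t)+\theta^2\mathbb E_{\mathbf t}H\}.$$
As $1/\lambda\le256s$, we conclude that $\mathbb E\|g-\Pi_{T^*}g\|^2\le Cs^2\eta^{1/4}$. Finally,
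$$\|\mu-\Pi_{T^*}\mu\|\le\|\mu-g\|+\|g-\Pi_{T^*}g\|,$$
and $\|\mu-g\|\le\eta$. ∎

### A.6 Proof of Theorem 4

For each large integer $k$, choose a forest whose MSE at sample size $2^k$ is at most $2^{-\alpha k/2}$. Proposition 1 gives $\|\mu-K\mu\|\le2^{-\alpha k/4}$ and $F\le2^k/\sigma^2$. Theorem 3 applies with $\eta=2^{-\alpha k/4}$ and $s=2k$. It yields a tree of depth at most $2^{23}k^3$ and squared bias at most $Ck^22^{-\alpha k/16}$.

Take the largest $k$ with $2^{23}k^3\le\frac12\log_2n$. The tree has at most $\sqrt n$ leaves, and Proposition 1 gives the upper bound. The last assertion follows from this bound, Theorem 2 with $\epsilon=1-\alpha$, and Proposition 1. ∎

### A.7 Proof of Theorem 5

Put $M=k/\epsilon$ and $\tau=\epsilon/M^2$. Split on any free feature with $\delta_j(\mathbf t)>\tau$, until none exists or the depth is $l=\lceil k^5\epsilon^{-7}\rceil$. Applying Jensen's inequality at each internal node,
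$$\tau^2\,\mathbb E[\text{depth}]\le\mathbb E\sum_j\delta_{\{j\}}(X)^2=\mathbb E|S\cap S'|\le k .$$
Thus the leaves of depth $l$ have total probability at most $\epsilon$.

On any other leaf $\mathbf t$ we follow the argument of Schramm and Steif (2010), taking norms within $\mathbf t$. Let $\phi$ be the part of degree $m\ge1$ in the Walsh expansion of $g$ on $\mathbf t$. Draw a tree from $\nu$, and let $\bar\phi$ be the conditional mean of $\phi$ on its leaves within $\mathbf t$. Restriction to a leaf preserves each coefficient $\hat\phi(U)$ with $|U|=m$ and $U\cap S=\emptyset$. Hence
$$\mathbb E\|\bar\phi\|^2\le\sum_{|U|=m}\hat\phi(U)^2\,\mathbb P_{\mathbf t}(U\cap S\ne\emptyset)\le m\tau\|\phi\|^2 .$$
The function $g$ is an average of functions bounded by one and constant on these leaves. Therefore $\|\phi\|^2=\langle\phi,g\rangle\le\mathbb E\|\bar\phi\|$, which gives $\|\phi\|^2\le m\tau$. Summing over $m\le M$ and bounding the higher degrees by derivatives,
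$$\mathrm{Var}_{\mathbf t}(g)\le M^2\tau+M^{-1}\sum_j\mathbb E_{\mathbf t}(D_jg)^2 .$$
The first bound in (A.4) gives $\sum_j\mathbb E(D_jg)^2\le k$. Averaging over all leaves yields $\|g-\Pi_Tg\|^2\le3\epsilon$, and the triangle inequality proves the first claim.

Consistency of $\hat\mu_\nu$ implies $b\to0$ and eventually $F\le n$. Take $k=\log_2n$ and $\epsilon=k^{-1/8}$, so that $l=o(\log^6n)$, and apply Proposition 1. ∎

## B Key lemmas and their proofs

### B.1 Proof of Lemma 1

A single feature has a screen with parameters $(\log2,1/2)$. We combine screens by two rules.

- For a disjunction, screen all its terms independently. Both parameters add.
- For a conjunction of $ab$ copies, form $a$ groups of size $b$ and screen one uniformly chosen copy in each group. Each group contributes an overlap factor of at most $1+(e^\pi-1)/b$. Failure requires $a$ independent failures. The new parameters are $(a(e^\pi-1)/b,\ q^a)$.

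The rules give the following bounds.

| Formula | $(a,b)$ | Parameters |
|---|---|---|
| $\mathsf y$ | $(h,h)$ | $(1,\ 2^{-h})$ |
| $\mathrm{AND}_{r^5}(\mathsf y)$ | $(r,r^4)$ | $(2r^{-3},\ 2^{-hr})$ |
| $\mathsf L_r$ | | $(3,\ 2^{1-h})$ |
| $\mathsf C_r$ | $(r,r^7)$ | $(20r^{-6},\ 2^{(1-h)r})$ |

The third row uses $r^3\le8^{r-1}$. For $\mathsf A_R$, summation over powers of two gives $\sum_r20/r\le40$. Since $r^5\le32^{r-1}$ and $h\ge7$, we also have $\sum_rr^52^{(1-h)r}\le2^{2-h}$. ∎

### B.2 Proof of Lemma 2

Suppose that a branch has $k<w$ assigned atoms. Let $r$ be the smallest power of two with $r^8>k$. Then $r\le R$ and $r^8\le256k+1$. One of the $r^5$ copies of $\mathsf C_r$ in this branch has fewer than $r^3$ assigned atoms. We satisfy each $\mathsf L_r$ in that copy.

If the leading atom of $\mathsf L_r$ is unassigned, set it to one. Otherwise one of its $r^3$ conjunctions has no assigned atom, and we set the $r^5$ atoms of that conjunction to one. The second case occurs fewer than $r^3$ times. This satisfies the branch with at most $2r^8\le512k+2$ new ones.

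Do this in every branch, and set the remaining atoms to zero. The formula is now true, and at most $515w$ atoms equal one.

It remains to show that the evaluation is not aborted. Let $z$ and $o$ count the zero and one atoms read in a complete evaluation of a subformula.

- For $\mathsf L_r$, always $z\le r^3+1$. If it is true, then $z\le o$.
- For $\mathsf C_r$, only the last examined $\mathsf L_r$ can be false, so $z\le o+2r^3$. If it is true, then $o\ge r^8$.
- If the evaluation of $\mathsf A_R$ ends at level $r$, then $z\le o+\sum_{r'\le r}2r'^8\le o+4r^8$. Thus $z\le5o$ for a true branch.

All branches are true, so at most $6\cdot515w<4000w$ atoms are read. ∎

### B.3 Proof of Lemma 3

Let $a=L/(8s)=32\lambda$. Then $a\le1/8$, $1+16\lambda\le2^a$ and $(F/\eta)^a\le\eta^{-1/8}$.

**The terms $v_W$.** We have
$$v_W(x)=\sum_{\emptyset\ne V\subset W}|D_Vg(x)|\;\mathbb P(W\setminus S(x)=V).$$
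Apply the Cauchy–Schwarz inequality to these at most $2^{|W|}$ terms, and express each squared probability using $T$ and $T'$. The resulting event is that $W\setminus V\subset S\cap S'$ and $V\cap(S\cup S')=\emptyset$. Summing over $W$ gives
$$\sum_W(4\lambda)^{|W|}v_W^2\le\mathbb E_{T,T'}\Big[(1+8\lambda)^{|S\cap S'|}\sum_{V\ne\emptyset,\ V\cap(S\cup S')=\emptyset}(8\lambda)^{|V|}(D_Vg)^2\Big].$$

Let $Q$ be the intersection of the two leaves containing $X$, and let $\hat g_Q(U)$ be the Walsh coefficients of $g$ on $Q$. The sets $S,S'$ are constant on $Q$. By Parseval's identity, for $z\ge0$,
$$\sum_{V\text{ free in }Q}z^{|V|}\mathbb E_Q(D_Vg)^2=\sum_U(1+z)^{|U|}\hat g_Q(U)^2 .\tag{B.1}$$
The coefficient $\hat g_Q(\emptyset)$ arises only from $V=\emptyset$. Hence
$$\sum_W(4\lambda)^{|W|}\|v_W\|^2\le\mathbb E\sum_{U\ne\emptyset}2^{a|S\cap S'|}\,2^{a|U|}\,\hat g_Q(U)^2 .$$

We bound three related sums. Since $Q$ refines a leaf of $T$ and $K$ is a contraction,
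$$\mathbb E\sum_{U\ne\emptyset}\hat g_Q(U)^2\le\langle g,(I-K)g\rangle\le\|K(\mu-K\mu)\|\le\eta .$$
Since $|g|\le1$, equation (1) gives
$$\mathbb E\sum_U2^{|S\cap S'|}\hat g_Q(U)^2\le F .$$
By (B.1) with $z=1$ and (A.4),
$$\mathbb E\sum_U2^{|U|}\hat g_Q(U)^2\le F .$$
Hölder's inequality with weights $1-2a,\ a,\ a$ now yields
$$\sum_W(4\lambda)^{|W|}\|v_W\|^2\le\eta^{1-2a}F^{2a}\le\eta^{3/4}=\theta^2 .\tag{B.2}$$

**The terms $m_W$.** Let $\omega_W(x)$ be the probability that $W\subset S(x')$ for some $x'$ agreeing with $x$ outside $W$. A union bound gives $\omega_W\le2^{|W|}\mathbb E_W\delta_W$. For every tree outside this event, (A.2) gives
$$|D_Wg|\le\mathbb E_W\big[|D_{W\setminus S}g|\,\mathbf 1\{W\not\subset S\}\big].$$
Averaging over trees shows that $(1-\omega_W)|D_Wg|\le\mathbb E_Wv_W$. Consequently,
$$m_W\le\omega_W+\mathbb E_Wv_W/\theta .$$
By Jensen's inequality, (A.3) and (B.2),
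$$\sum_W(4\lambda)^{|W|}\|m_W\|^2\le2\,\mathbb E(1+16\lambda)^{|S\cap S'|}+2\le2F^a+2 .$$
Adding the contribution of (B.2) gives $\mathbb EH\le2F^a+3\le5\eta^{-1/8}$. ∎

### B.4 Proof of Lemma 4

All features in this proof are free in $\mathbf t$. We abbreviate $\delta_j=\delta_j(\mathbf t)$, $\Phi=\Phi(\mathbf t)$ and $\Phi_j=\Phi_j(\mathbf t)$.

**A covariance inequality.** We use the two-function inequality of O'Donnell et al. (2005) in the following form. If $G$ is bounded and $\psi_T\in[0,1]$ is constant on the leaves of $T$, then
$$\mathbb E_{\mathbf t}\psi_T\cdot\mathbb E_{\mathbf t}G\le\mathbb E_{\mathbf t}[\psi_TG]+\sum_j\delta_j\,\mathbb E_{\mathbf t}|D_jG|.\tag{B.3}$$

We recall their argument. Fix $T$, and let $j_1,\dots,j_k$ be the free features along the path of $X$. Obtain $Z_i$ from $X$ by resampling $j_1,\dots,j_i$ successively. Given the first $i$ answers on the path, $Z_i$ is uniform on $\mathbf t$. Thus $Z_k$ is independent of the leaf, and a step that resamples $j$ changes $G$ by $\mathbb E_{\mathbf t}|D_jG|$ in conditional mean absolute value. Telescoping $\mathbb E[\psi_T\{G(Z_k)-G(Z_0)\}]$ and averaging over $T$ gives (B.3).

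**Application to each derivative.** Take $G=G_W$ and $\psi_T=\mathbf 1\{S\cap W=\emptyset\}$. The function $G_W$ does not depend on the features in $W$, and $\mathbb E_{\mathbf t}\psi_T\ge1-\sum_{j\in W}\delta_j$. Hence
$$\mathbb E_{\mathbf t}G_W\le\sum_{j\in W}\delta_j\mathbb E_{\mathbf t}G_W+\mathbb E_{\mathbf t}[\psi_TG_W]+\sum_{j\notin W}\delta_j\mathbb E_{\mathbf t}|D_jG_W|.\tag{B.4}$$
Let $I_W=\mathbf 1\{|D_Wg|>\theta\}$, so that $I_W\le m_W^2$. By the definition of $v_W$,
$$\mathbb E_{\mathbf t}[\psi_TG_W]\le\mathbb E_{\mathbf t}[I_Wv_W]\le\theta\,\mathbb E_{\mathbf t}\{m_W^2+(v_W/\theta)^2\}.$$

The map $u\mapsto(|u|-\theta)_+$ is 1-Lipschitz. For $j\notin W$ this gives
$$|D_jG_W|\le|D_{W\cup j}g|=G_{W\cup j}+\theta m_{W\cup j}.$$
Moreover, $D_jG_W$ vanishes unless $I_W=1$ for at least one of the two values of $x_j$. As $m_{W\cup j}$ does not depend on $x_j$,
$$\begin{aligned}\delta_j\mathbb E_{\mathbf t}|D_jG_W|&\le\delta_j\mathbb E_{\mathbf t}G_{W\cup j}+2\theta\delta_j\mathbb E_{\mathbf t}[I_Wm_{W\cup j}]\\&\le\delta_j\mathbb E_{\mathbf t}G_{W\cup j}+\theta\,\mathbb E_{\mathbf t}\{\delta_j^2m_W^2+m_{W\cup j}^2\}.\end{aligned}$$

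Multiply (B.4) by $\lambda^{|W|}$ and sum over $W$. A set $U$ arises as $W\cup j$ in at most $|U|\le4^{|U|}$ ways, and $\sum_j\delta_j^2\le s$. We obtain
$$\Phi\le\Big(1+\frac1\lambda\Big)\sum_j\delta_j\Phi_j+\theta\Big(1+s+\frac1\lambda\Big)\mathbb E_{\mathbf t}H\le\frac2\lambda\sum_j\delta_j\Phi_j+258s\theta\,\mathbb E_{\mathbf t}H.\tag{B.5}$$

**Removing unpopular features.** For $|W|>L$, we have $|W|4^{-|W|}\le2^{-L}=\eta$. Therefore
$$\sum_j\Phi_j=\sum_W|W|\lambda^{|W|}\mathbb E_{\mathbf t}G_W\le L\Phi+\eta\,\mathbb E_{\mathbf t}H .$$
An unpopular feature satisfies $2\delta_j/\lambda\le1/(2L)$. These features thus contribute at most $\Phi/2+\theta\,\mathbb E_{\mathbf t}H$ to the right side of (B.5). Moving $\Phi/2$ to the left and doubling proves the lemma. ∎
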